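# Identifying the interaction kernel of an aggregation–diffusion equation from a single bifurcation curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction kernel of an aggregation–diffusion equation is usually inferred from spatially resolved data. Here, we show that one number per steady state can be enough. We consider linear diffusion on the circle and on spheres of every dimension, and record a scalar readout, such as the $L^2$ amplitude or the entropy, against the interaction strength. Without an external potential, any arc of the principal bifurcation curve determines an attractive kernel among all attractive kernels, up to a constant, provided that an explicit non-resonance condition holds. This condition holds generically, and whenever no mode is repulsive. For smooth kernels with a non-degenerate minimum, the same conclusion follows from the ground states at strong interaction. Among attractive kernels that are piecewise analytic or given by standard neural networks, the ground-state entropy determines the kernel without non-resonance, also in the presence of a known potential. In the opposite direction, a top-hat kernel whose radius is commensurate with the circle is not determined even by all of its steady states at all interaction strengths, and there are step kernels with different steady states but identical entropy diagrams. All results concern exact data.

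## 1. Introduction

Aggregation–diffusion equations describe populations whose members move randomly and respond to one another at a distance. They are used to model cell sorting, swarming, synchronisation and, recently, transformer networks [2, 3, 4]. Their behaviour is governed by an interaction kernel that can rarely be measured, and so it is important to know which observations determine it.

Loman, Salmaniw, León Villares, Carrillo and Baker [1] studied this question for steady states on the circle. They proved that a complete profile determines the kernel at each Fourier mode present in that profile, and found numerically that profiles taken at different points of a bifurcation diagram carry complementary information. Other approaches use time-dependent densities [5], invariant densities or particle trajectories [6, 7], or stationary particle configurations [8]. All of these data are resolved in space. This leaves open how much information is held by the bifurcation diagram itself, in which each steady state is reduced to one number.

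Questions of this kind are classical in other settings. The pair correlation function of a fluid determines its pair potential [9], whereas the second virial coefficient, as a function of temperature, determines only the width of a potential well at each depth [10]. Pollicott and Weiss [11] asked whether the free energy determines the potential of a one-dimensional lattice system. Inverse bifurcation theory recovers the nonlinearity of certain local boundary value problems from a bifurcation curve [12, 13]. We are not aware of a corresponding result for a nonlocal interaction kernel.

In this work, we show that an arbitrarily short arc of one bifurcation curve determines a non-resonant attractive kernel among all attractive kernels (Theorem 3.2). The proof has three parts. An exact formula shows that each Taylor coefficient of the curve at its bifurcation point reveals one new mode of the kernel. Analytic continuation carries this information along the whole branch, through folds and unstable segments. Finally, for smooth kernels with a non-degenerate minimum, the branch eventually consists of ground states. The first part builds on forward bifurcation theory [2, 3, 4]. In particular, Balasubramanian, Banerjee and Rigollet [4] computed, on the circle, the curvature of the branch and the leading coefficient of each harmonic.

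We then examine the non-resonance condition. For the entropy readout it can be removed in a class of attractive kernels containing those given by neural networks (Theorem 4.1). For general bounded kernels it cannot be removed, because step kernels have a hidden symmetry that produces exact non-identifiability (Theorem 5.1).

## 2. The aggregation–diffusion equation

Let $d\ge1$, let $\sigma$ be the uniform probability measure on $\mathbb S^d$, and write $\langle f\rangle=\int f\,d\sigma$. We consider

$$\partial_tu=\Delta u+\kappa\nabla\cdot(u\nabla[W*u])+\nabla\cdot(u\nabla V),\qquad (W*u)(x)=\int W(\theta(x,x'))u(x')\,d\sigma(x').$$

Here $\theta$ is the geodesic distance, $W:[0,\pi]\to\mathbb R$ is bounded and measurable, $V$ is continuous, and $\kappa>0$. For $d=1$ this is the model of [1] after rescaling. **Except in Section 4, we take $V\equiv0$.** A *steady state* is a continuous $u>0$ satisfying

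$$\log u+\kappa W*u+V=\text{constant},\qquad\langle u\rangle=1.\tag{2.1}$$

A *ground state* is a global minimiser, among probability densities, of the free energy

$$S(u)+\tfrac\kappa2\langle u\,W*u\rangle,\qquad S(u)=\langle u\log(u/u_V)\rangle,\qquad u_V=e^{-V}/\langle e^{-V}\rangle.$$

We call $S$ the entropy. It is standard that ground states exist and solve (2.1); see [2, 3]. We identify kernels that agree almost everywhere up to an additive constant.

**Modes.** Fix a pole $e$ and regard axially symmetric functions as functions of $\xi=x\cdot e\in[-1,1]$. Let $\mu_d$ be the law of $\xi$, let $p_k$ be its monic orthogonal polynomials, and put $h_k=\langle p_k^2\rangle$. Set $\Pi f=f-\langle f\rangle$ and $Kf=-\Pi(W*f)$. The operator $K$ is symmetric, $K1=0$, and the Funk–Hecke formula gives

$$Kp_k=w_kp_k\qquad(k\ge1).$$

The numbers $w_k$ determine $W$. On the circle they are the negatives of its Fourier coefficients, and a mode is repulsive when $w_k<0$. For $V\equiv0$, Equation (2.1) becomes

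$$\Pi\log u=\kappa Ku.\tag{2.2}$$

**Classes of kernels.** Write $W(\theta)=-J(\cos\theta)$. We call $W$

- *simple* if $w_1>0$ and $w_k\ne w_1$ for all $k\ge2$;
- *attractive* if it is absolutely continuous, strictly increasing on $[0,R]$ and constant on $[R,\pi]$, for some $R\in(0,\pi]$;
- *regular* if it is attractive, $J\in C^2[-1,1]$ and $J'(1)>0$.

Attractive kernels are simple (Proposition S1).

**Readouts.** Fix a real analytic $\Phi:(0,\infty)\to\mathbb R$ with $\Phi(1)=0$ and $\Phi''>0$, and put $\mathcal O(u)=\langle\Phi(u)\rangle$. Then $\mathcal O(u)>0$ unless $u\equiv1$. The choice $\Phi(u)=(u-1)^2$ gives the quantity plotted in the bifurcation diagram of [1], and $\Phi(u)=u\log u$ gives the entropy.

**The local branch.** Let $W$ be simple. The operator $K$ is compact on $C[-1,1]$, so the analytic Crandall–Rabinowitz theorem [14, 15] applies at $\kappa_0=1/w_1$. The non-constant axially symmetric solutions near $(\kappa_0,1)$ lie on one real analytic curve $(\kappa(s),u(s))$, which we parameterise so that

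$$u(s)=1+sp_1+O(s^2),\qquad\langle u(s)p_1\rangle=sh_1.$$

The reflection $\xi\mapsto-\xi$ shows that $\kappa(s)$ and $\mathcal O(u(s))$ are even. Moreover, $\mathcal O(u(s))=\beta s^2+O(s^4)$ with $\beta=\Phi''(1)h_1/2>0$. Hence

$$\kappa(s)=H\big(\mathcal O(u(s))\big)$$

for a function $H$ analytic near $0$, which we call the *onset function*.

**The principal curve.** Call a steady state *monotone* if it is a non-constant, non-decreasing $C^1$ function of $\xi$. For attractive $W$, the half $s\ge0$ of the local branch extends to a continuous curve $(\kappa(t),u(t))$, $t\ge0$, with three properties (Proposition S2):

- $u(t)$ is a monotone steady state for every $t>0$;
- $\kappa(t)\to\infty$ as $t\to\infty$;
- near each $t$, the curve becomes real analytic after a homeomorphic change of parameter.

Its projection $\gamma(t)=(\kappa(t),\mathcal O(u(t)))$ to the $(\kappa,y)$-plane is the *principal curve*.

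## 3. Structural identifiability from a bifurcation curve

As in [1], structural identifiability means that exact observations distinguish a kernel from every other admissible kernel. Objects belonging to a second kernel $\widetilde W$ carry a tilde, and $[z^n]$ extracts a power series coefficient.

**Definition 3.1 (Non-resonance).** For a simple kernel put $a_k=w_k/w_1$ and $c_1=1$, and define, for $n\ge2$,

$$P_n=[z^n]\exp\Big(\sum_{k=1}^{n-1}a_kc_kz^k\Big),\qquad c_n=\frac{P_n}{1-a_n}.$$

The kernel is *non-resonant* if $P_n\ne0$ for all $n\ge2$.

For example, $P_2=1/2$ and $P_3=(1+2a_2)/(6(1-a_2))$. The number $P_n$ depends only on $a_2,\dots,a_{n-1}$, through a formula that is the same in every dimension. Equivalently, $(c_k)$ is the unique sequence with $c_1=1$ and

$$1+\sum_{k\ge1}c_kz^k=\exp\Big(\sum_{k\ge1}a_kc_kz^k\Big).\tag{3.1}$$

**Theorem 3.2.** *Let $d\ge1$ and $V\equiv0$, and fix a readout. Let $W$ and $\widetilde W$ be simple, and suppose that $W$ is non-resonant. The following hold.*

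(i) **Identifiability from the onset of patterning.** *For every $n\ge1$, if $\widetilde H(y)-H(y)=O(y^n)$, then $\widetilde w_k=w_k$ for $1\le k\le n$. In particular, $\widetilde H=H$ implies $\widetilde W=W$.*

(ii) **Identifiability from any arc of the principal curve.** *Suppose that both kernels are attractive. If their principal curves have infinitely many common points in a bounded region of the plane, then $\widetilde W=W$.*

(iii) **Identifiability from ground states.** *Suppose that both kernels are regular. There is a threshold $\kappa_1$, depending on the two kernels, above which all ground states of each kernel have a common readout, denoted $y(\kappa)$ and $\widetilde y(\kappa)$ respectively. If these agree on an infinite bounded subset of $(\kappa_1,\infty)$, then $\widetilde W=W$.*

The second kernel need not be non-resonant or close to the first. The next result shows that non-resonance is a mild requirement.

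**Proposition 3.3.** *Let $W$ be simple.*

(i) *If $w_k\ge0$ for all $k$ and $w_k<w_1$ for $k\ge2$, then $W$ is non-resonant. This includes every attractive kernel with no repulsive mode.*

(ii) *The kernel $W-t\cos\theta$ is simple and non-resonant for all but countably many $t\ge0$.*

(iii) *For $d=1$ and $0<R<\pi$, the top-hat kernel $T_R=-\mathbf 1_{[0,R)}$ is simple. It is non-resonant if and only if $R/\pi$ is irrational.*

Part (i) covers the triangular and exponential kernels of [1], and the transformer kernels $-e^{t\cos\theta}$, $t>0$, on every sphere. Part (ii) is the sense in which non-resonance is generic. The perturbation there preserves both the attractive and the regular class.

### 3.1. Proof of Theorem 3.2

#### (i) Identifiability from the onset of patterning

The main step is the following formula.

**Lemma 3.4.** *Let $n\ge2$, and let $W,\widetilde W$ be simple with $\widetilde w_k=w_k$ for $1\le k<n$. Then*

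$$\widetilde H(y)-H(y)=-\frac{nh_n}{w_1h_1}\,P_n^2\left(\frac1{1-\widetilde a_n}-\frac1{1-a_n}\right)\Big(\frac y\beta\Big)^{n-1}+O(y^n).\tag{3.2}$$

*Proof.* We work with Taylor series in $s$, and write $f^{(j)}$ for the coefficient of $s^j$ in $f$. Let $\mathbb A$ be the algebra of formal series in which $f^{(j)}$ is a polynomial in $\xi$ of degree at most $j$.

*Step 1: leading coefficients.* We have $u^{(0)}=1$ and $u^{(1)}=p_1$. Let $j\ge2$ and suppose that $\deg u^{(i)}\le i$ for $i<j$. The coefficient of $s^j$ in (2.2) shows that $(I-\kappa_0K)u^{(j)}$ is a polynomial of degree at most $j$. Since $I-\kappa_0K$ multiplies $p_k$ by $1-a_k\ne0$ for $k\ge2$, the same is true of $u^{(j)}$. Hence $u\in\mathbb A$, and likewise $\widetilde u\in\mathbb A$.

The map $f\mapsto\sum_jz^j[\xi^j]f^{(j)}$ is an algebra homomorphism on $\mathbb A$. Applied to (2.2), it shows that the numbers $[\xi^k]u^{(k)}$ satisfy (3.1). The coefficient of $p_k$ in $u(s)$ is therefore $c_ks^k+O(s^{k+1})$.

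*Step 2: the order of the difference.* Let $\mathbb I\subset\mathbb A$ consist of the series containing only terms $s^jp_k$ with $k\le j$ and $j+k\ge2n$. The product $p_lp_k$ is a combination of the $p_m$ with $k-l\le m\le k+l$, so $\mathbb I$ is an ideal of $\mathbb A$. It is invariant under $K$ and $\Pi$. Each $f\in\mathbb I$ satisfies

$$f=O(s^n),\qquad\langle f\rangle=O(s^{2n}).\tag{3.3}$$

Put $v=\widetilde u-u$ and $\varepsilon=\widetilde\kappa-\kappa$. Subtracting the two equations gives

$$\Pi(\log\widetilde u-\log u)=\kappa Kv+\varepsilon K\widetilde u+\widetilde\kappa(\widetilde K-K)\widetilde u.\tag{3.4}$$

We claim that $v\in\mathbb I$ and $\varepsilon=O(s^{2n-2})$. The coefficients $v^{(0)},v^{(1)},\varepsilon^{(0)}$ vanish. Let $j\ge2$, and suppose that $s^iv^{(i)}\in\mathbb I$ for $i<j$ and that $\varepsilon^{(i)}=0$ for $i<\min(j-1,2n-2)$. We can write $\log\widetilde u-\log u=vB$ with $B\in\mathbb A$ and $B^{(0)}=1$. The coefficient of $s^j$ in (3.4) then reads

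$$(I-\kappa_0K)v^{(j)}-\varepsilon^{(j-1)}w_1p_1=r_j,$$

where $s^jr_j$ collects three kinds of terms, all belonging to $\mathbb I$:

- terms obtained from $s^iv^{(i)}$, $i<j$, by multiplying by elements of $\mathbb A$ and applying $K$ or $\Pi$;
- terms of $\widetilde\kappa(\widetilde K-K)\widetilde u$, which involve only $p_k$ with $k\ge n$;
- terms of $\varepsilon^{(i)}s^iK\widetilde u$ with $i\ge2n-2$, where $K\widetilde u$ contains only $s^lp_k$ with $l\ge k\ge1$.

The $p_1$ component gives $\varepsilon^{(j-1)}=0$ if $j+1<2n$. Since $v^{(j)}$ has no $p_0$ or $p_1$ component, the other components give $s^jv^{(j)}\in\mathbb I$. This proves the claim. Now $\Phi(\widetilde u)-\Phi(u)\in v\mathbb A$, so (3.3) yields

$$\mathcal O(\widetilde u(s))-\mathcal O(u(s))=O(s^{2n}).\tag{3.5}$$

*Step 3: the first coefficient of $\varepsilon$.* The function $g=s\,\partial_su$ has mean zero and satisfies

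$$\Pi(g/u)=\kappa Kg+s\kappa'Ku.$$

Integrate (3.4) against $g$, integrate this equation against $v$, and subtract. By the symmetry of $K$,

$$\Big\langle g\Big(\log\widetilde u-\log u-\frac vu\Big)\Big\rangle+s\kappa'\langle vKu\rangle=\varepsilon\langle gK\widetilde u\rangle+\widetilde\kappa\langle g(\widetilde K-K)\widetilde u\rangle.$$

The first term on the left is $O(s^{2n+1})$, because $g=O(s)$ and $v=O(s^n)$. So is the second, because $vKu\in\mathbb I$. By Step 1,

$$\langle gK\widetilde u\rangle=w_1h_1s^2+O(s^3),\qquad\langle g(\widetilde K-K)\widetilde u\rangle=(\widetilde w_n-w_n)\,nc_n\widetilde c_nh_ns^{2n}+O(s^{2n+1}).$$

As $\widetilde\kappa(0)=1/w_1$ and $\varepsilon$ is even, we obtain

$$\varepsilon(s)=-\frac{nh_n}{w_1h_1}(\widetilde a_n-a_n)c_n\widetilde c_n\,s^{2n-2}+O(s^{2n}).$$

Put $y=\mathcal O(u(s))=\beta s^2+O(s^4)$. By (3.5), $\widetilde H(y)-H(y)=\varepsilon(s)+O(s^{2n})$. Since $\widetilde P_n=P_n$, this is (3.2). ∎

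We have $H(0)=1/w_1$, and $a\mapsto1/(1-a)$ is injective. Part (i) follows from Lemma 3.4 by induction on $n$.

The argument is constructive. Let $H_n$ be the onset function of the kernel with modes $w_1,\dots,w_{n-1},0,0,\dots$. Then the next mode is given by

$$\frac{a_n}{1-a_n}=-\frac{w_1h_1\beta^{n-1}}{nh_nP_n^2}\,[y^{n-1}](H-H_n).\tag{3.6}$$

For $d=1$ and $n=2$, this dependence on $a_2$ is the one found in [4, Theorem 2.2].

#### (ii) Identifiability from any arc of the principal curve

A principal curve may have folds, cusps and self-intersections, so it cannot be continued simply as a graph over $\kappa$.

**Lemma 3.5.** *If the principal curves of two attractive kernels have infinitely many common points in a bounded region, then they have the same image, and $\widetilde H=H$.*

*Proof.* The set of $t$ near which $\gamma$ is constant is open. By local analyticity it is also closed, and it does not contain $0$. Hence it is empty, and the same holds for $\widetilde\gamma$.

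We use two standard consequences of Puiseux's theorem. First, every non-constant real analytic germ $(\mathbb R,0)\to\mathbb R^2$ factors as $\chi\circ g$, with $g$ and $\chi$ real analytic and $\chi$ injective on a complex disc. The germ $\chi$ is unique up to an invertible analytic change of variable, and we call its class a *place*. Second, sufficiently small representatives of two distinct places with the same base point meet only at that point.

The places along a representative $\chi$ form a chart, and these charts make the set of all places a Hausdorff one-dimensional manifold. The coordinates $\kappa$ and $y$ are continuous on it. Both $\gamma$ and $\widetilde\gamma$ lift continuously to this manifold. Their initial places are the graphs of $H$ and $\widetilde H$, near which $y$ is a local coordinate.

Since $\kappa\to\infty$ along both curves, the common points occur at bounded parameter values. Passing to a convergent subsequence, we find a place belonging to both lifts. Countably many charts along the lifts therefore form a connected manifold $\Gamma$, which is a line or a circle.

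For $t>0$, each lift stays in one component of $\{y>0\}\subset\Gamma$, and this component $C$ is the same for both. Indeed, this is clear if the shared place has $y>0$. Otherwise the shared place is the initial place of both lifts, and both leave it on the side $y>0$.

The function $\kappa$ is unbounded on $C$, and $C\ne\Gamma$. Hence $\Gamma$ is a line and $C$ is a half-line, with exactly one boundary point. Both initial places are boundary points of $C$, so $\widetilde H=H$. Finally, each lift is a connected subset of $\overline C$ that contains its endpoint and on which $\kappa$ is unbounded. Each is therefore all of $\overline C$. ∎

Part (ii) follows from Lemma 3.5 and part (i).

#### (iii) Identifiability from ground states

By Proposition S3, for large $\kappa$ the principal curve of a regular kernel has exactly one point above $\kappa$, and its height is the readout of every ground state. Take $\kappa_1$ to be the larger of the two thresholds, and apply part (ii). This completes the proof. ∎

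### 3.2. Proof of Proposition 3.3

(i) If $0\le a_k<1$ for $k\ge2$, then induction gives $c_n>0$ and $P_n\ge[z^n]e^z=1/n!$. Attractive kernels satisfy $|w_k|<w_1$ for $k\ge2$, by Proposition S1.

(ii) The perturbation replaces $w_1$ by $w_1+t/(d+1)$ and fixes the other modes. Simplicity thus fails for at most countably many $t$. Each $P_n$ is a rational function of $t$ that tends to $1/n!$ as $t\to\infty$, so it has finitely many zeros.

(iii) Here $w_k=\sin(kR)/(\pi k)$, so $a_k=\sin(kR)/(k\sin R)$ has modulus less than one for $k\ge2$. The function

$$\frac{1-2z\cos(3R/2)+z^2}{1-2z\cos(R/2)+z^2}=1+4\sin R\sum_{k\ge1}\sin(kR/2)\,z^k$$

has logarithm $\sum_{k\ge1}\frac4k\sin(kR)\sin(kR/2)z^k$. After rescaling $z$, this is (3.1) with

$$c_k=\frac{4\sin R\,\sin(kR/2)}{\big(4\sin R\,\sin(R/2)\big)^k}.$$

Some $c_k$ vanishes exactly when $R/\pi$ is rational. ∎

## 4. Tame kernels can be recovered without non-resonance

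We now use the entropy as the readout, and allow a continuous potential $V$ that is common to the two kernels. Call a kernel *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [16]. This includes kernels that are analytic on each of finitely many closed intervals covering $[0,\pi]$. It also includes all feedforward networks with ReLU, softplus or tanh activations. We use only one property: for two tame kernels, $[0,\pi]$ splits into finitely many points and intervals on each of which their difference is positive, negative or zero.

Let $F(\kappa)$ be the minimum of the free energy, and put

$$I(r)=\min\big\{W(\theta(x,e))+W(\theta(x',e)):\theta(x,x')=r\big\}.$$

**Theorem 4.1.** *Let $d\ge1$, and let $W,\widetilde W$ be continuous, zero at $0$ and positive on $(0,\pi]$.*

(i) **Identifiability from the ground-state entropy.** *Suppose that either* (a) *both kernels are attractive and tame, or* (b) *both are real analytic on $[0,\pi)$. If $\widetilde W\ne W$ and $r_0=\max\{r:\widetilde W=W\text{ on }[0,r]\}$, then*

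$$|\widetilde F(\kappa)-F(\kappa)|=\exp\big(-\kappa I(r_0)+o(\kappa)\big)\qquad\text{as }\kappa\to\infty.\tag{4.1}$$

*Consequently, if the two kernels have ground states of equal entropy for all large $\kappa$, then $\widetilde W=W$.*

(ii) **Identifiability from any arc of the entropy curve.** *Suppose that $V\equiv0$ and that both kernels are regular and tame. If their principal curves for the entropy have infinitely many common points in a bounded region, then $\widetilde W=W$.*

Case (b) requires no monotonicity, and includes the multi-modal kernels of [1]. Equation (4.1) relates the rate at which two free energies merge to the first distance at which the kernels differ. It is analogous to the local Borg–Marchenko theorem of inverse spectral theory [17].

### 4.1. Proof of Theorem 4.1

#### (i) Identifiability from the ground-state entropy

*Step 1: the entropy determines the free energy.* Let $u_\kappa$ be any ground state. The function $F$ is concave, being a minimum of affine functions. Wherever it is differentiable, $F'=\frac12\langle u_\kappa W*u_\kappa\rangle$, and so $(F/\kappa)'=-S(u_\kappa)/\kappa^2$. Testing with densities supported in small caps shows that $0\le F/\kappa\to0$. Therefore

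$$F(\kappa)=\kappa\int_\kappa^\infty S(u_t)\,t^{-2}\,dt,$$

and it suffices to prove (4.1).

*Step 2: distances in a ground state.* Since $\langle u_\kappa W*u_\kappa\rangle\le2F/\kappa\to0$, there are points $x_\kappa$ with $(W*u_\kappa)(x_\kappa)\to0$. As $W$ is positive away from $0$, the mass of $u_\kappa$ beyond any fixed distance from $x_\kappa$ tends to zero. Hence $W*u_\kappa=W(\theta(\cdot,x_\kappa))+o(1)$ uniformly. Equation (2.1) and the mass constraint then give

$$u_\kappa(x)=\exp\big(-\kappa W(\theta(x,x_\kappa))+o(\kappa)\big)\qquad\text{uniformly in }x.$$

Let $\Theta$ be the distance between two independent samples from $u_\kappa$. The function $I$ is continuous, so Laplace's method gives

$$\mathbb P(\Theta\in A)=\exp\big(-\kappa\inf_AI+o(\kappa)\big)\tag{4.2}$$

for every interval $A\subset[0,\pi]$ of positive length. The same holds for $\widetilde\Theta$ and $\widetilde I$.

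*Step 3: comparison.* Put $f=\widetilde W-W$. We use each ground state as a competitor for the other kernel, as in Henderson's argument [9]. This gives

$$\tfrac\kappa2\,\mathbb Ef(\widetilde\Theta)\le\widetilde F-F\le\tfrac\kappa2\,\mathbb Ef(\Theta).\tag{4.3}$$

In both cases $f$ has a strict sign immediately to the right of $r_0$. After exchanging the kernels if necessary, $f>0$ on some interval $(r_0,r_1)$ with $r_1<\pi$. We claim that $r_1$ can be chosen so that

$$\inf_{[r_0,\pi]}I=I(r_0)=\widetilde I(r_0)<\inf_{[r_1,\pi]}\widetilde I.\tag{4.4}$$

In case (b) we have $r_0=0$, and (4.4) follows from the positivity of the kernels. In case (a), monotonicity and the triangle inequality give

$$I(r)=\min_{0\le t\le1}\big[W(tr)+W((1-t)r)\big],$$

and similarly for $\widetilde I$. Both functions are non-decreasing, they agree at $r_0$, and $\widetilde I$ is strictly increasing on $[0,\widetilde R]$. For $r\in(r_0,r_1)$ we have $\widetilde W(r)>W(r)\ge\widetilde W(r_0)$, so $r_0<\widetilde R$. Taking $r_1\le\widetilde R$ proves (4.4).

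Since $f=0$ on $[0,r_0]$, Equations (4.2)–(4.4) give $\widetilde F-F\le e^{-\kappa I(r_0)+o(\kappa)}$. For the lower bound, take $\eta>0$ small enough that $r_0+2\eta<r_1$ and $\widetilde I(r_0+\eta)<\inf_{[r_1,\pi]}\widetilde I$. Let $m_\eta>0$ be the minimum of $f$ on $[r_0+\eta,r_0+2\eta]$. Then

$$\mathbb Ef(\widetilde\Theta)\ge m_\eta\,\mathbb P\big(\widetilde\Theta\in[r_0+\eta,r_0+2\eta]\big)-\|f\|_\infty\,\mathbb P(\widetilde\Theta\ge r_1)\ge e^{-\kappa\widetilde I(r_0+\eta)+o(\kappa)}.$$

Letting $\eta\to0$ proves (4.1).

#### (ii) Identifiability from any arc of the entropy curve

By Lemma 3.5, the principal curves have the same image. By Proposition S3, the ground-state entropies then agree for all large $\kappa$, and part (i) applies. ∎

## 5. Step kernels give rise to structural non-identifiability

In this section $d=1$ and $V\equiv0$, and kernels are even functions on $\mathbb R/2\pi\mathbb Z$. Fix an integer $q\ge2$ and put $\ell=2\pi/q$. A *$q$-step kernel* is a kernel that is constant on each interval $(j\ell,(j+1)\ell)$. For any kernel $B$, write $B_q(x)=B(qx)$.

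**Theorem 5.1.** *Let $A$ be a $q$-step kernel, let $B$ be a bounded kernel, and let $\kappa>0$.*

(i) **Factorisation of steady states.** *The formula*

$$u(x)=b(qx)\,v(Y(x)),\qquad Y(x)=\int_0^xb(qx')\,dx',$$

*defines a bijection from pairs $(v,b)$ of steady states of $A$ and $B$ to steady states $u$ of $A+B_q$. The entropy and the free energy of $u$ are the sums of those of $v$ and $b$.*

(ii) **Non-identifiability from all steady states.** *If all Fourier coefficients of $B$ are non-negative, then $A$ and $A+B_q$ have exactly the same steady states for every $\kappa$.*

(iii) **Identical entropy diagrams.** *If $B$ is also a $q$-step kernel, then for every $\kappa$ there is a bijection between the steady states of $A+B_q$ and those of $B+A_q$ that preserves the entropy and the free energy.*

Together with Theorem 3.2(i) and Proposition 3.3(iii), this gives a dichotomy for the top-hat kernel. If $R/\pi$ is irrational, its onset function determines $T_R$ among all simple kernels. If $R=2\pi p/q$ with $p$ an integer, then the kernels $T_R+t\cos qx$, $t\ge0$, are simple and share every steady state at every $\kappa$. Non-resonance therefore cannot be dropped from Theorem 3.2(i).

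For an example of part (iii), let $T=T_{2\pi/3}$ and take

$$W(x)=2T(x)+T(3x),\qquad\widetilde W(x)=T(x)+2T(3x).$$

Their entropy diagrams agree on every branch. Their first modes differ, so at any given $\kappa$ they share no steady state with a non-zero first Fourier coefficient. By part (i) with $b\equiv1$, each has such states.

### 5.1. Proof of Theorem 5.1

Write $\overline f(x)=q^{-1}\sum_{j=0}^{q-1}f(x+j\ell)$.

*Step 1: a conservation law.* For continuous $v$, the function $A*v$ is $C^1$, and $(A*v)'(x)=\sum_j\alpha_jv(x-j\ell)$. The $\alpha_j$ are proportional to the jumps of $A$, with indices modulo $q$, and $\alpha_{-j}=-\alpha_j$ because $A$ is even. As in an antisymmetric Lotka–Volterra system,

$$\overline{v\,(A*v)'}(x)=\frac1q\sum_{i,j}\alpha_{i-j}\,v(x+i\ell)\,v(x+j\ell)=0.$$

Suppose that $v>0$ and that $\psi=\log v+\kappa A*v$ is $\ell$-periodic. Then $g=e^{-\kappa A*v}=e^{-\psi}v$ satisfies $\overline g\,'=-\kappa e^{-\psi}\,\overline{v(A*v)'}=0$. Hence

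$$\overline v=\text{constant}\times e^{\psi}.\tag{5.1}$$

In particular, every steady state of $A$ has $\overline v\equiv1$.

*Step 2: a change of variables.* Given a positive continuous density $u$, put $U=\overline u$ and $Y(x)=\int_0^xU$. Then $Y$ is an increasing diffeomorphism with $Y(x+\ell)=Y(x)+\ell$. Define $v$ and $b$ by $u=U\cdot(v\circ Y)$ and $U(x)=b(qx)$. This gives a bijection between such $u$ and pairs $(v,b)$ of positive continuous densities with $\overline v\equiv1$.

The difference $x-x'$ lies in $(j\ell,(j+1)\ell)$ exactly when $Y(x)-Y(x')$ does. Consequently $A*u=(A*v)\circ Y$. Also $(B_q*u)(x)=(B*b)(qx)$. Therefore

$$\log u+\kappa(A+B_q)*u=(\log v+\kappa A*v)\circ Y+(\log b+\kappa B*b)(q\,\cdot).\tag{5.2}$$

*Step 3: conclusion.* If $v$ and $b$ are steady states, then $\overline v\equiv1$ by Step 1, and $u$ is a steady state by (5.2). Conversely, let $u$ be a steady state. By (5.2), $\psi=\log v+\kappa A*v$ is $\ell$-periodic. Since $\overline v\equiv1$, Equation (5.1) forces $\psi$ to be constant. Thus $v$ is a steady state, and by (5.2) so is $b$.

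For every continuous $f$ we have $\langle u\,f\circ Y\rangle=\langle vf\rangle$ and $\langle u\,f(q\,\cdot)\rangle=\langle bf\rangle$. This gives the additivity of the entropy and of the interaction energy, and proves (i).

Under the hypothesis of (ii), a steady state of $B$ satisfies

$$0\le\langle(b-1)\log b\rangle=-\kappa\langle(b-1)\,B*(b-1)\rangle\le0.$$

Hence $b\equiv1$ and $u=v$. For (iii), use the bijection $(v,b)\mapsto(b,v)$. ∎

## 6. Discussion

We have shown that control of the interaction strength can replace spatial resolution. A scalar bifurcation curve determines a non-resonant attractive kernel among attractive kernels. The two ends of the curve present this information differently. Near onset, the kernel appears one mode at a time, through (3.6). For tame attractive kernels at strong interaction, it appears one distance at a time, through (4.1).

The results also clarify the Fourier condition in [1]. For a commensurate top-hat kernel, Equation (5.1) shows that every steady state lacks all the non-zero modes in $q\mathbb Z$. Without an external potential, no choice of equilibria or interaction strengths supplies them.

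Three questions remain open. We do not know whether non-resonance can be removed from Theorem 3.2(ii) for all attractive kernels, since our counterexamples are discontinuous. We do not recover an unknown potential $V$. Finally, we give no error bounds for noisy data. Equations (3.2) and (4.1) show that high modes and long distances affect the two ends of the curve only weakly, so practical recovery is likely to need a low-dimensional representation of the kernel, such as those used in [1].

## References

1. T. E. Loman, Y. Salmaniw, A. León Villares, J. A. Carrillo and R. E. Baker, *Learning functional components of partial differential equation models from data using neural networks*, arXiv:2602.13174.
2. J. A. Carrillo, R. S. Gvalani, G. A. Pavliotis and A. Schlichting, *Long-time behaviour and phase transitions for the McKean–Vlasov equation on the torus*, Arch. Ration. Mech. Anal. 235 (2020).
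3. A. Shalova and A. Schlichting, *Solutions of stationary McKean–Vlasov equation on a high-dimensional sphere and other Riemannian manifolds*, arXiv:2412.14813.
4. K. Balasubramanian, S. Banerjee and P. Rigollet, *On the structure of stationary solutions to McKean–Vlasov equations with applications to noisy transformers*, arXiv:2510.20094.
5. R. Nickl, G. A. Pavliotis and K. Ray, *Bayesian nonparametric inference in McKean–Vlasov models*, arXiv:2404.16742.
6. C. Amorino, D. Belomestny, V. Pilipauskaitė, M. Podolskij and S.-Y. Zhou, *Polynomial rates via deconvolution for nonparametric estimation in McKean–Vlasov SDEs*, arXiv:2401.04667.
7. G. A. Pavliotis and A. Zanoni, *A Fourier-based inference method for learning interaction kernels in particle systems*, arXiv:2505.05207.
8. B. Hao, M. Maggioni and M. Zhong, *Learning interaction kernels from collective steady states*, arXiv:2609.12004.
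9. R. L. Henderson, *A uniqueness theorem for fluid pair correlation functions*, Phys. Lett. A 49 (1974).
10. J. B. Keller and B. Zumino, *Determination of intermolecular potentials from thermodynamic data and the law of corresponding states*, J. Chem. Phys. 30 (1959).
11. M. Pollicott and H. Weiss, *Free energy as a dynamical invariant (or can you hear the shape of a potential?)*, Comm. Math. Phys. 240 (2003).
12. K. Iwasaki and Y. Kamimura, *An inverse bifurcation problem and an integral equation of the Abel type*, Inverse Problems 13 (1997).
13. *An excursion into inverse problems for nonlinear PDEs*, arXiv:2612.44036, Section 3.2.3.
14. M. G. Crandall and P. H. Rabinowitz, *Bifurcation from simple eigenvalues*, J. Funct. Anal. 8 (1971).
15. B. Buffoni and J. Toland, *Analytic Theory of Global Bifurcation*, Princeton University Press, 2003.
16. L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math. 85 (1994).
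17. B. Simon, *A new approach to inverse spectral theory, I. Fundamental formalism*, Ann. of Math. 150 (1999).
18. R. K. Beatson and W. zu Castell, *Dimension hopping and families of strictly positive definite zonal basis functions on spheres*, J. Approx. Theory 221 (2017).
19. A. Baernstein II and B. A. Taylor, *Spherical rearrangements, subharmonic functions, and ∗-functions in n-space*, Duke Math. J. 43 (1976).

---

# Supplementary Information

## S1. Analytical properties of attractive kernels

Here we prove the forward results used above. Throughout, $V\equiv0$ and $W$ is attractive, so that $J$ is absolutely continuous and $J'\ge0$. Primes denote derivatives in $\xi$.

### S1.1. Positivity

We use the classical passage from dimension $d$ to dimension $d+2$; see, for example, [18]. Put $Q_k^d=p_k/p_k(1)$, so that $w_k=\int JQ_k^d\,d\mu_d$. The Gegenbauer equation, the identity $(Q_k^d)'=\frac{k(k+d-1)}dQ_{k-1}^{d+2}$ and an integration by parts give

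$$\int fQ_k^d\,d\mu_d=\frac1{d+1}\int f'Q_{k-1}^{d+2}\,d\mu_{d+2}\qquad(k\ge1)\tag{S.1}$$

for absolutely continuous $f$. For axially symmetric functions on $\mathbb S^{d+2}$, define

$$(Lv)(x)=\frac1{d+1}\int_{\mathbb S^{d+2}}J'(x\cdot x')\,v(x')\,d\sigma(x').$$

**Proposition S1.** *We have $w_1>|w_k|$ for all $k\ge2$. The operator $K$ is compact on $C^1[-1,1]$, and $(Kf)'=Lf'$. Every monotone steady state has $u'>0$ on $[-1,1]$.*

*Proof.* The first claim follows from (S.1) with $f=J$, since $|Q_{k-1}^{d+2}|<1$ on $(-1,1)$ for $k\ge2$.

By (S.1) and the Funk–Hecke formula, $LQ_{k-1}^{d+2}=w_kQ_{k-1}^{d+2}$. Thus $(Kf)'=Lf'$ for polynomials, and by density for all $f\in C^1$. Approximating $J'$ by polynomials in $L^1(\mu_{d+2})$ shows that $L$ is a norm limit of finite-rank operators on $C[-1,1]$. This gives compactness.

For a monotone steady state, $u'=\kappa u\,Lu'$. If $u'$ vanishes at $x\in\mathbb S^{d+2}$, then $J'(x\cdot x')u'(x')=0$ for almost every $x'$. Now $J'>0$ on a set of positive measure in every subinterval of $(\cos R,1)$. By continuity, $u'$ vanishes on the ball of radius $R$ about $x$. Its zero set is therefore open and closed, and hence empty. ∎

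### S1.2. Existence of the principal curve

We use Dancer's analytic global bifurcation theory, in the following form [15, Theorems 9.1.1 and 9.2.2].

> Let $X$ be a Banach space, and let $G:\mathbb R\times X\to X$ be real analytic with $G(\lambda,0)=0$. Suppose that $\partial_\phi G$ is Fredholm of index zero and that closed bounded sets of zeros are compact. Let $\lambda_0$ be a Crandall–Rabinowitz bifurcation point with null vector $\psi_0$, and suppose that $\lambda$ is not constant on the local curve. Let $\mathcal C\subset X$ be a closed convex cone such that:
>
> (a) the half of the local curve in the direction $\psi_0$ lies in $\mathbb R\times\mathcal C$;
>
> (b) if $0\ne\psi\in\mathcal C$ and $\partial_\phi G(\lambda,0)\psi=0$, then $\lambda=\lambda_0$ and $\psi$ is a positive multiple of $\psi_0$;
>
> (c) every zero with $0\ne\phi\in\mathcal C$ has $\phi$ in the interior of $\mathcal C$.
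>
> Then this half extends to a continuous curve of zeros $(\lambda(t),\phi(t))$, $t\ge0$, with $\phi(t)\in\mathcal C\setminus\{0\}$ for $t>0$ and $|\lambda(t)|+\|\phi(t)\|\to\infty$. The curve has a real analytic reparameterisation near each $t$.

**Proposition S2.** *Every attractive kernel has a principal curve with the properties listed in Section 2.*

*Proof.* Let $X$ be the space of mean-zero functions in $C^1[-1,1]$, let $\mathcal C=\{\phi\in X:\phi'\ge0\}$, and put $Z=\langle e^\phi\rangle\ge1$. For $\alpha\in\{0,1\}$, set

$$G(\lambda,\phi)=\phi-\lambda Z^{\alpha-1}Ke^\phi.$$

Zeros of $G$ correspond to solutions $u=e^\phi/Z$ of (2.2) with $\kappa=\lambda Z^\alpha$. On the local branch $Z=1+h_1s^2/2+O(s^3)$, so $\kappa$ and $\kappa/Z$ cannot both be constant. Choose $\alpha$ so that $\lambda$ is not constant.

The Fredholm and compactness hypotheses follow from Proposition S1. We have $\partial_\phi G(\lambda,0)=I-\lambda K$. At $\lambda_0=1/w_1$ its null space is spanned by $p_1$, and $Kp_1$ is not in its range.

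Condition (a) holds because $\phi=s\xi+O(s^2)$ in $X$. For (b), every non-zero $\psi\in\mathcal C$ has $\langle\xi\psi\rangle>0$, so $\psi=\lambda K\psi$ forces $\lambda w_1=1$. For (c), the equation $\phi'=\kappa L(u\phi')$ forces $\kappa>0$, and then $\phi'>0$ by Proposition S1.

It remains to show that $\kappa(t)\to\infty$. Suppose that $\kappa$ is bounded along a sequence $t\to\infty$. Then $\lambda\in(0,\kappa]$, $\|\phi\|_\infty\le2\kappa\|W\|_\infty$ and $\|u\|_\infty$ are bounded. Split $J=J_1+J_2$, where $J_1$ is a polynomial and the operator $L_2$ belonging to $J_2$ satisfies $\kappa\|u\|_\infty\|L_2\|\le\frac12$ along the sequence. Then

$$\phi'=\kappa(K_1u)'+\kappa L_2(u\phi'),$$

where $(K_1u)'$ is bounded because $\langle u\rangle=1$. Hence $\|\phi'\|_\infty$ is bounded, which contradicts $|\lambda|+\|\phi\|\to\infty$. ∎

### S1.3. Ground states at strong interaction

**Proposition S3.** *Let $W$ be regular. For all sufficiently large $\kappa$ there is exactly one monotone steady state. It lies on the principal branch, and every ground state has the same readout as this state.*

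*Proof.* *Step 1: concentration.* Consider any sequence of monotone steady states with $\kappa\to\infty$. Put $\phi=\Pi\log u$ and $m=\langle\xi u\rangle>0$. By (S.1), $\nu=u'\sigma/((d+1)m)$ is a probability measure on $\mathbb S^{d+2}$, and

$$\phi'=\kappa m\,g,\qquad g(x)=\int J'(x\cdot x')\,d\nu(x').$$

Along a subsequence, $\nu\to\nu_\infty$ weakly and $g\to g_\infty\ge0$ uniformly. Since $J'(1)>0$, we have $g_\infty>0$ on the support of $\nu_\infty$. Using (S.1) again,

$$m=\frac1{d+1}\int u\phi'\,d\mu_{d+2}\ge(\min u)\langle\xi\phi\rangle=(\min u)\,\kappa w_1m.$$

Thus $\phi(1)-\phi(-1)\ge\log(\kappa w_1)$, and so $\kappa m\to\infty$. It follows that

$$u(\xi)\to0\quad\text{whenever }g_\infty(\eta)>0\text{ for some }\eta\in(\xi,1),\tag{S.2}$$

because $u(\eta)/u(\xi)\to\infty$ while $u(\eta)\le1/\mu_d([\eta,1])$.

Let $\xi_1$ be the least value of $\xi$ on the support of $\nu_\infty$, and suppose that $\xi_1<1$. By (S.2), $u(\xi_2)\to0$ for some $\xi_2\in(\xi_1,1)$. Choose $\xi_*$ with $u(\xi_*)=1$. Eventually $\xi_*>\xi_2$ and

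$$m=\langle(u-1)(\xi-\xi_*)\rangle\ge\frac12\int_{-1}^{\xi_2}(\xi_2-\xi)\,d\mu_d>0.$$

Then $\nu(\{\xi<\xi_2\})\le Cu(\xi_2)/m\to0$, which contradicts the definition of $\xi_1$.

Hence $\nu_\infty$ is the point mass at the pole, and $g_\infty=J'$. By (S.2), $u(\xi)\to0$ for every $\xi<1$, so $m\to1$. Since the sequence was arbitrary, $\phi'/\kappa\to J'$ uniformly in $\xi$ and over all monotone steady states. As $J$ is non-decreasing with $J'(1)>0$, there are $c,C>0$ such that, for large $\kappa$, all of these states satisfy

$$c\kappa(1-\xi)\le\phi(1)-\phi(\xi)\le C\kappa(1-\xi).\tag{S.3}$$

*Step 2: the reduced kernel.* For axially symmetric $u$, we have $-(W*u)(\xi)=\int M(\xi,\eta)u(\eta)\,d\mu_d(\eta)$, where

$$M(\xi,\eta)=\mathbb E\,J\Big(\xi\eta+\omega\sqrt{(1-\xi^2)(1-\eta^2)}\Big)$$

and $\omega$ is one coordinate of a uniform point of $\mathbb S^{d-1}$. Extend $J$ to a $C^2$ function on $\mathbb R$. Since $\mathbb E\omega=0$, the function $(a,b)\mapsto\mathbb EJ(a+\omega\sqrt b)$ is $C^1$ up to $b=0$. Hence $M\in C^1([-1,1]^2)$. By the uniform continuity of $\partial_\eta M$, the function

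$$D(\xi,\eta)=M(\xi,\eta)-M(1,\eta)-M(\xi,1)+M(1,1)$$

satisfies $|D(\xi,\eta)|\le\rho(\xi)(1-\eta)$, with $\rho$ continuous and $\rho(1)=0$.

*Step 3: uniqueness.* Let $u_0,u_1$ be monotone steady states at the same large $\kappa$. Let $\psi$ be $\phi_1-\phi_0$ minus its value at $\xi=1$, and put $N=\kappa\langle(1-\xi)|u_1-u_0|\rangle$. Since $\langle u_1-u_0\rangle=0$,

$$\psi(\xi)=\kappa\int D(\xi,\eta)(u_1-u_0)(\eta)\,d\mu_d(\eta),\qquad\text{so}\qquad|\psi|\le N\rho.$$

For $0\le t\le1$, let $u_t$ be the probability density proportional to $e^{\phi_0+t\psi}$. The bounds (S.3) survive convex combination, so $u_t\le C'\kappa^{d/2}e^{-c\kappa(1-\xi)}$. Uniformly in $t$ and in the two states, this gives

$$\kappa^2\langle(1-\xi)^2u_t\rangle=O(1),\qquad\langle\rho^2u_t\rangle=o(1).$$

Now $u_1-u_0=\int_0^1u_t(\psi-\langle u_t\psi\rangle)\,dt$. The Cauchy–Schwarz inequality yields

$$N\le2N\sup_t\big(\kappa^2\langle(1-\xi)^2u_t\rangle\,\langle\rho^2u_t\rangle\big)^{1/2}=o(1)\,N.$$

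Thus $N=0$ for large $\kappa$. The principal branch passes through every $\kappa>1/w_1$, so it contains the unique monotone state.

*Step 4: ground states.* Let $u$ be a ground state, and let $u^*$ be its equimeasurable rearrangement that is non-decreasing in $\xi$. The Baernstein–Taylor inequality [19] states that, for bounded non-decreasing $J$, the integral $\iint J(x\cdot x')u(x)u(x')\,d\sigma\,d\sigma$ does not decrease when $u$ is replaced by $u^*$. The entropy is unchanged, so $u^*$ is also a ground state. It solves (2.1), and is $C^1$ in $\xi$ by Step 2.

For $\kappa>1/w_1$, the constant state has negative second variation in the direction $p_1$, so $u^*$ is not constant. Hence, for large $\kappa$, $u^*$ is the unique monotone steady state, and $\mathcal O(u)=\mathcal O(u^*)$. ∎
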